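\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FX}{F^{\mathcal X}}
\newcommand{\FD}{F^{\mathcal D}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The L\'evy distance between the Laplacian spectra of random geometric graphs and grids: exact order for sparse Euclidean graphs in dimensions two and three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the L\'evy distance between the spectral distributions of the regularized normalized Laplacians of a random geometric graph (RGG) on the $d$-dimensional torus and of the deterministic geometric graph on a grid (DGG). The average degree $a$ is large, either fixed or growing, and the regularization parameter lies in $[0,1]$. The known bound is of order $a^{-1/3}$. For every norm and every small radius $r$, we bound the expected distance by $O(a^{-(d+1)/(3d)})$, with a logarithmic factor if $d=1$. For the Euclidean norm and $r\le 1/a$, a range that includes the thermodynamic regime, we prove that the exact order is $a^{-3/4}$ for $d=2$ and $a^{-2/3}$ for $d=3$, and that it is $a^{-1}$ up to a factor $\log^2a$ for $d=1$. In the same range, an explicit distribution approximates the spectrum of the Euclidean RGG within $O(a^{-(d+1)/(2d)})$ for all $d\ge2$. The DGG never does better than this order, and for $d\ge11$ there are radii for which it does worse.
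\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} on a spatial network is governed by the eigenvalues of its normalized Laplacian. When the nodes are random, it is common to replace them by a grid, whose eigenvalues are explicit. This work is about the size of the resulting error.

Let $\mathcal X_n=\{x_1,\dots,x_n\}$ be independent uniform points of the torus $\R^d/\Z^d$. Fix a norm with closed unit ball $B$ of volume $v$. The random geometric graph (RGG) $G(\mathcal X_n,r)$ joins two distinct points whose distance is at most $r$. We call $a=vnr^d$ its average degree. It is constant in the thermodynamic regime and at least of order $\log n$ in the connectivity regime \cite{penrose}.

In \cite{rai}, Rai compared the spectrum of the RGG with that of the deterministic geometric graph on a grid (DGG) when $a$ grows fast enough. In \cite{hca}, Hamidouche, Cottatellucci and Avrachenkov showed that the L\'evy distance $L$ between the two spectral distributions tends to zero throughout the connectivity regime. In the thermodynamic regime they obtained the asymptotic bound $L^3\le 8a/(a'+\alpha)^2$, where $a'$ is the degree of the DGG and $\alpha$ is the regularization parameter; see also \cite{hcaj,ach}. This gives $L=O(a^{-1/3})$, and we know of no better bound. The same order bounds the distance from either spectrum to the Dirac measure at one, so it does not tell how much is gained by using the grid. Bordenave \cite{bordenave} proved that the adjacency spectrum has a limit in the thermodynamic regime, and related its high-density behavior, on entire test functions, to the Fourier transform of the kernel. The spectral edge of dense RGGs is treated in \cite{aabr}, and fluctuations in \cite{hno}.

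Here we first improve the exponent $1/3$ for every norm and dimension. Then, for the Euclidean norm, large $a$ and $r\le1/a$, we find the exact order of $L$ for $d=2,3$, and its order up to logarithms for $d=1$. Under the same conditions we give an explicit approximation for all $d$, and show that the grid can be less accurate than it when $d\ge11$.

The proofs use several known ideas. Splitting a kernel matrix into a finite-rank part and a remainder goes back to Koltchinskii and Gin\'e \cite{kg}. Relative and gap-weighted perturbation bounds appear in \cite{araya,jw,bp}, and our counting lemma combines such weights with the Birman--Schwinger principle. The grid is treated by smoothing and Poisson summation, as in lattice point theory \cite{kratzel}. The lower bound uses Lindeberg's replacement method \cite{chatterjee} and an expansion over partitions as in \cite{bordenave}.

\section{Spectral Analysis}

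Let $n=N^d$ and let $\mathcal D_n$ be the grid of spacing $1/N$ in the torus. The DGG $G(\mathcal D_n,r)$ is built by the same rule as the RGG. Let $A$ and $A'$ be the adjacency matrices of the RGG and the DGG, and let $\mathbf N(x_i)$ be the degree of $x_i$. As in \cite{hca}, the regularized normalized Laplacian is
\[
\hat{\mathcal L}(\mathcal X_n)_{ij}=\delta_{ij}-\frac{A_{ij}+\alpha/n}{\sqrt{(\mathbf N(x_i)+\alpha)(\mathbf N(x_j)+\alpha)}},
\]
with $0/0=0$, and $\hat{\mathcal L}(\mathcal D_n)$ is defined likewise. Their empirical spectral distribution functions are $\FX$ and $\FD$. The L\'evy distance $L(F,G)$ is the infimum of the $\eta>0$ such that $F(x-\eta)-\eta\le G(x)\le F(x+\eta)+\eta$ for all $x$.

\emph{Throughout, we assume $0\le\alpha\le1$, $rB\subset[-\frac14,\frac14]^d$ and $a\ge a_0$.} The positive constants $a_0,c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $d$ and the norm. We do not compute them. Put
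\[
\kappa=\log a\quad\text{if }d=1,\qquad \kappa=1\quad\text{if }d\ge2 .
\]
The first theorem covers both regimes.

\begin{theorem}\label{t:all}
For every norm and every $d\ge1$,
\[
\E\,L^3(\FX,\FD)\le C\kappa^2a^{-1-1/d}.
\]
\end{theorem}

The next theorem is our main result. Its hypothesis $r\le1/a$ is equivalent to $a^{d+1}\le vn$. It holds for large $n$ in the thermodynamic regime, and in the connectivity regime up to this polynomial degree.

\begin{theorem}\label{t:sharp}
For the Euclidean norm, $r\le1/a$ and $d\in\{1,2,3\}$,
\[
c\,a^{-\frac{d+1}{2d}}\le \E\,L(\FX,\FD)\le C\kappa^2a^{-\frac{d+1}{2d}}.
\]
The lower bound holds for every $d\ge1$.
\end{theorem}

These bounds can be put in the form used in \cite{hca}. Resampling one node changes only the rows and columns of that node and of its old and new neighbors. The rank inequality \eqref{basic} below and the Efron--Stein inequality \cite{blm} give $\operatorname{Var}L(\FX,\FD)\lesssim a^2/n$. So in the thermodynamic regime, with $a\ge a_0$ fixed, the bounds of Theorems \ref{t:all} and \ref{t:sharp} hold without the expectation, with other constants and with probability tending to one.

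We now turn to an explicit approximation. Write $\e(x)=e^{2\pi ix}$, $Q=[-\frac12,\frac12]^d$, and
\[
R=rN=(a/v)^{1/d},\qquad m(\xi)=\frac1v\int_B\e(-x\cdot\xi)\,dx .
\]
For the Euclidean norm, $m(\xi)=v^{-1}|\xi|^{-d/2}J_{d/2}(2\pi|\xi|)$. Let $F^*$ be the distribution function of $1-m(R\theta)$, with $\theta$ uniform in $Q$.

\begin{theorem}\label{t:explicit}
For the Euclidean norm, $r\le1/a$ and every $d\ge1$,
\[
\E\,L(\FX,F^*)\le C\kappa^2a^{-\frac{d+1}{2d}}.
\]
\end{theorem}

With the lower bound of Theorem \ref{t:sharp} and the triangle inequality, this gives
\[
\E\,L(\FX,\FD)\asymp a^{-\frac{d+1}{2d}}+L(F^*,\FD)\qquad(d\ge2)
\]
under the same hypotheses. The last term is deterministic, and in high dimension it can dominate.

\begin{theorem}\label{t:high}
Take the Euclidean norm and $d\ge11$. Let $j$ be a large integer, and let $N$ be so large that the two radii defined by $R^2=j$ and $R^2=j+\frac12$ satisfy $r\le1/a$. For at least one of these radii,
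\[
\E\,L(\FX,\FD)\ge c\,a^{-\frac{d+1}{3d+1}-\frac2d}.
\]
\end{theorem}

We have $\frac{d+1}{3d+1}+\frac2d<\frac{d+1}{2d}$ exactly when $d\ge11$, so the upper bound of Theorem \ref{t:sharp} is false in these dimensions. Moreover, no exponent larger than $1/3$ is valid in all dimensions at once. We do not determine the order of $L(F^*,\FD)$ for $d\ge4$, nor whether the logarithms are needed for $d=1$. All proofs are in the appendices.

\section{Numerical Evaluation of the Exponents}

The table lists the exponents $\gamma$ in bounds of the form $L\lesssim a^{-\gamma}$, ignoring logarithms for $d=1$. The values come from the theorems and not from simulations. The last three rows assume the Euclidean norm and $r\le1/a$.

\begin{center}
\begin{tabular}{l|cccccc}
$d$&1&2&3&4&11&100\\\hline
DGG, bound of \cite{hca}&0.333&0.333&0.333&0.333&0.333&0.333\\
DGG, any norm (Theorem \ref{t:all})&0.667&0.500&0.444&0.417&0.364&0.337\\
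DGG, exact exponent (Theorem \ref{t:sharp})&1&0.750&0.667&--&--&--\\
DGG, upper limit on $\gamma$ (Theorems \ref{t:sharp}, \ref{t:high})&1&0.750&0.667&0.625&0.535&0.356\\
$F^*$ (Theorem \ref{t:explicit})&1&0.750&0.667&0.625&0.545&0.505
\end{tabular}
\end{center}

\appendices

\section{A Counting Lemma and the Proof of Theorem \ref{t:all}}

Put
\[
s=\frac{d+1}2,\qquad \eps=R^{-s}\asymp a^{-\frac{d+1}{2d}},\qquad m_k=m(rk)\quad(k\in\Z^d).
\]
The map $x\mapsto1-x$ preserves $L$, so we work with $I-\hat{\mathcal L}$ and with the law $\nu$ of $m(R\theta)$. Inside $L$, a Hermitian matrix stands for its spectral distribution. For matrices, $\|\cdot\|_2$ is the Hilbert--Schmidt norm. We use \cite[Appendix A]{bs}
\begin{equation}\label{basic}
L(Y,Y')\le\|F^Y-F^{Y'}\|_\infty\le\frac{\operatorname{rank}(Y-Y')}n,\qquad L^3(Y,Y')\le\frac{\|Y-Y'\|_2^2}n .
\end{equation}
Write $\mu^+(\lambda)=\mu((\lambda,\infty))$. Suppose that two probability measures, and also their reflections about $0$, satisfy
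\begin{equation}\label{tails}
\mu_2^+(\lambda+\eta)-\eta\le\mu_1^+(\lambda)\le\mu_2^+(\lambda-\eta)+\eta\qquad\text{for all }\lambda\ge\eta .
\end{equation}
Then $L(\mu_1,\mu_2)\lesssim\eta$, since levels in $(-\eta,\eta)$ are handled by monotonicity. Every estimate below at a positive level $\lambda$ holds, with the same proof, after the signs of all matrices and symbols are reversed. We do not repeat this.

\begin{lemma}\label{l:norm}
Let $\delta=C\sqrt{(\log a)/a}$. There is a random $p\in[0,1]$ with $\E p\le a^{-2}$ such that, after a perturbation of rank at most $2pn+1$, the ordered eigenvalues of $I-\hat{\mathcal L}(\mathcal X_n)$ are those of $A/a$ multiplied by factors in $[1-\delta,1+\delta]$. Up to rank one, $I-\hat{\mathcal L}(\mathcal D_n)$ is $A'/a$ multiplied by $1+O(1/R)$. For the Euclidean norm this factor is $1+O(R^{-2d/(d+1)})$.
\end{lemma}

\begin{proof}
The terms $\alpha/n$ form a matrix of rank at most one. Let $p$ be the fraction of nodes with $|a/(\mathbf N(x_i)+\alpha)-1|>\delta$. Chernoff's bound gives $\E p\le a^{-2}$. Replace $\mathbf N(x_i)+\alpha$ by $a$ at these nodes. Then apply Ostrowski's theorem \cite[Section 4.5]{hj}: for $S$ positive definite, the ordered eigenvalues of $SYS$ are those of $Y$ multiplied by factors between the extreme eigenvalues of $S^2$. For the grid, $a'+1=\#(\Z^d\cap RB)=a+O(R^{d-1})$. For the Euclidean ball we have the classical estimate \cite{kratzel}
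\begin{equation}\label{landau}
\#(\Z^d\cap RB)=vR^d\bigl(1+O(R^{-2d/(d+1)})\bigr).
\end{equation}
\end{proof}

The function $\mathsf k=1_{rB}/(vr^d)$ on the torus has Fourier coefficients $m_k$. For an integer $J\ge1$ let $\Lambda_J=\Z^d\cap(-J/2,J/2]^d$. Define
\[
\Phi=\bigl(n^{-1/2}\e(k\cdot x_i)\bigr)_{i\le n,\,k\in\Lambda_J},\qquad M=\operatorname{diag}(m_k)_{k\in\Lambda_J},\qquad h(x)=\mathsf k(x)-\sum_{k\in\Lambda_J}m_k\e(k\cdot x).
\]
Let $H_{ij}=h(x_i-x_j)/n$ for $i\ne j$, and $H_{ii}=0$. Then
\begin{equation}\label{split}
A/a=\Phi M\Phi^*+H-c_JI,\qquad c_J=\frac1n\sum_{k\in\Lambda_J}m_k .
\end{equation}

\begin{lemma}\label{l:fourier}
For every $J$, we have $\tau_J:=n^{-1}\|h\|_{L^2}^2\lesssim\eps^2N/J$ and $n^{-3}\|h\|_{L^4}^4\lesssim\eps^4N/J$. For $1/r\le J\le N$,
\[
\frac1n\sum_{k\in\Lambda_J}|m_k|\lesssim\kappa\eps\,(J/N)^{(d-1)/2}.
\]
\end{lemma}

\begin{proof}
By convexity, translating $1_{rB}$ by $y$ changes it by $O(r^{d-1}|y|)$ in $L^1$. Convolution with a product of Jackson kernels therefore gives a polynomial $P$ with frequencies in $\Lambda_J$, $|1_{rB}-P|\le1$ and $\|1_{rB}-P\|_{L^1}\lesssim r^{d-1}/J$. Rectangular partial sums are uniformly bounded on $L^2$ and $L^4$, by M.~Riesz's theorem \cite{grafakos}. Hence $\|h\|_{L^j}^j\lesssim r^{-jd+d-1}/J$ for $j=2,4$. This gives the first two bounds, as $R^{-3d-1}\le\eps^4$. For the last, use $|m_k|\le1$ when $|k|\lesssim1/r$. By Cauchy--Schwarz, each further dyadic shell $\Lambda_{2J'}\setminus\Lambda_{J'}$ contributes $O(\eps(J'/N)^{(d-1)/2})$.
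\end{proof}

The next lemma is deterministic. It counts eigenvalues above a level, weighting each frequency by its distance to that level.

\begin{lemma}\label{l:count}
Let $\lambda\ge\eta>0$, $w_k=|m_k|/(|m_k-\lambda|+\eta)$, $w=\operatorname{diag}(w_k)$ and $\Psi=\Phi w^{1/2}$. For any Hermitian $H$, the number $\mathcal N$ of eigenvalues of $\Phi M\Phi^*+H$ above $\lambda$ satisfies
\[
\#\{k\in\Lambda_J:m_k>\lambda+\eta\}-C\mathcal R\le\mathcal N\le\#\{k\in\Lambda_J:m_k>\lambda-\eta\}+C\mathcal R,
\]
where
\[
\mathcal R=\|\Psi^*\Psi-w\|_2^2+\lambda^{-2}\|\Psi^*H\Psi\|_2^2+\lambda^{-2}\|H\Psi\|_2^2+\lambda^{-4}\tr H^4 .
\]
\end{lemma}

\begin{proof}
Discard the frequencies with $m_k=0$. Let $\tilde H$ be $H$ with its eigenvalues outside $[-\lambda/2,\lambda/2]$ set to zero. This changes $\mathcal N$ into some $\tilde{\mathcal N}$ with $|\tilde{\mathcal N}-\mathcal N|\le16\lambda^{-4}\tr H^4$. Put $\Gamma=(I-\tilde H/\lambda)^{-1}$. Count the positive eigenvalues of
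\[
\begin{pmatrix}\tilde H-\lambda&\Phi\\ \Phi^*&-M^{-1}\end{pmatrix}
\]
by means of each of its two Schur complements. This shows that $\Phi^*\Gamma\Phi-\lambda M^{-1}$ has exactly $\tilde{\mathcal N}+\#\{m_k<0\}$ positive eigenvalues. Multiplying on both sides by $w^{1/2}$ turns this matrix into $\Xi+Z$, where
\[
\Xi=\operatorname{diag}\Bigl(\frac{\operatorname{sgn}(m_k)(m_k-\lambda)}{|m_k-\lambda|+\eta}\Bigr),\qquad Z=(\Psi^*\Psi-w)+\lambda^{-1}\Psi^*H\Psi+\Psi^*(\Gamma-I-H/\lambda)\Psi .
\]
An entry of $\Xi$ is at least $1/2$ if $m_k<0$ or $m_k>\lambda+\eta$. It is at most $-1/2$ if $0<m_k\le\lambda-\eta$. By the min-max principle, it suffices to show that each of the three terms of $Z$ has $O(\mathcal R)$ eigenvalues of modulus at least $1/6$. For the first two this follows from their Hilbert--Schmidt norms. For the third, $\Gamma-I-H/\lambda=g(H)$ with $|g(x)|\le2x^2/\lambda^2$ on $\R$, so its trace norm is at most $2\lambda^{-2}\|H\Psi\|_2^2$.
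\end{proof}

\begin{proof}[Proof of Theorem \ref{t:all}]
Take $J=N$, so that $M$ has size $n$. We show that $\E L^3\lesssim\kappa^2\eps^2$ for each consecutive pair in the list
\[
I-\hat{\mathcal L}(\mathcal X_n),\quad A/a,\quad \Phi M\Phi^*,\quad M,\quad A'/a,\quad I-\hat{\mathcal L}(\mathcal D_n).
\]
Both $n^{-1}\E\|A/a\|_2^2$ and $n^{-1}\|A'/a\|_2^2$ are $O(1/a)$. So Lemma \ref{l:norm} and \eqref{basic} give $O(a^{-2}\log a)$ for the first pair and $O(R^{-2}/a)$ for the last. For the second pair, \eqref{split} gives $\tau_N+c_N^2\lesssim\kappa^2\eps^2$.

For the third pair let $\mathcal Z=n^{-1}\||M|^{1/2}(\Phi^*\Phi-I)|M|^{1/2}\|_2^2$. The entries of $\Phi^*\Phi-I$ have second moment at most $1/n$, so $\E\mathcal Z\lesssim\kappa^2\eps^2$ by Lemma \ref{l:fourier}. Apply Lemma \ref{l:count} with $H=0$. Since $w_k\le|m_k|/\eta$, we have $\mathcal R/n\le\mathcal Z/\eta^2$ for all $\lambda\ge\eta$ simultaneously. Taking $\eta=\mathcal Z^{1/3}$ and using \eqref{tails} gives $L^3\lesssim\mathcal Z$.

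For the fourth pair, the eigenvalues of $A'/a$ are $D(rk)-1/a$, $k\in\Lambda_N$, where
\begin{equation}\label{dirichlet}
D(\xi)=\frac1a\sum_{x\in\Z^d\cap RB}\e(-x\cdot\xi/R).
\end{equation}
Let $\mathsf k'$ equal $\mathsf k(x)$ on the cube of side $1/N$ centered at each $x\in\mathcal D_n$. It differs from $\mathsf k$ on a set of measure $O(r^{d-1}/N)$, so $\|\mathsf k-\mathsf k'\|_{L^2}^2\lesssim n\eps^2$. Its Fourier coefficients are $z_kD(rk)$, with $z_k=\prod_i\frac{\sin(\pi k_i/N)}{\pi k_i/N}$. On $\Lambda_N$ we have $z_k\asymp1$ and $1-z_k\lesssim|k/N|^2$. By Parseval's identity and the bound on $\tau_J$ over dyadic shells,
\[
\sum_{k\in\Lambda_N}|D(rk)-m_k|^2\lesssim n\eps^2+\sum_{k\in\Lambda_N}|k/N|^4m_k^2\lesssim n\eps^2 .
\]
Since $1/a\lesssim\eps$, \eqref{basic} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{t:explicit}}

From now on the norm is Euclidean and $r\le1/a\lesssim\eps$. We write $m(\rho)$ for the value of $m$ at $|\xi|=\rho$. Bessel's equation reads $m''+(d+1)m'/\rho+4\pi^2m=0$. Hankel's expansion gives constants $c_d>0$ and $\varphi$ such that, for $\rho\ge1$,
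\begin{equation}\label{hankel}
m(\rho)=\sum_\pm g_\pm(\rho)\e(\pm\rho),\qquad g_\pm(\rho)=\tfrac12c_de^{\mp i\varphi}\rho^{-s}+O(\rho^{-s-1}),\qquad g_\pm^{(j)}(\rho)=O_j(\rho^{-s-j}).
\end{equation}
To a level $\lambda$ we attach
\[
T=\lambda^{-1/s},\qquad \ell=R/T,\qquad\text{so that}\quad \eps/\lambda=\ell^{-s}.
\]
The level $\lambda_c=R^{-ds/(d+s)}$ has $T_c=R^{d/(d+s)}$ and $\ell_c=R^{s/(d+s)}$. Note that $\ell_c^{-d}=\lambda_c$ and $\ell_c^{-d-s}=\eps$.

\begin{lemma}\label{l:level}
Let $0<\lambda\le3$, $0<\eta\le\lambda/2$ and $S=\{\xi\in\R^d:|m(\xi)-\lambda|\le\eta\}$. Then $S\subset\{|\xi|\le CT\}$. If a unit cube $q$ is at distance $\Delta$ from the sphere $|\xi|=\rho_\lambda:=(c_d/\lambda)^{1/s}$, then
\begin{equation}\label{cube}
|S\cap q|\lesssim\sqrt{\eta/\lambda},\qquad\text{and}\qquad |S\cap q|\lesssim(\eta/\lambda)\sqrt{T/\Delta}\quad\text{if }\Delta\ge C_1,
\end{equation}
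for a constant $C_1$. Consequently
\begin{equation}\label{level}
|S|\lesssim T^d\eta/\lambda+T^{d-1}\sqrt{\eta/\lambda}.
\end{equation}
If $\lambda\le c$, the sets $\{\lambda-\eta<m\le\lambda\}$ and $\{\lambda<m\le\lambda+\eta\}$ have measure $\gtrsim T^d\eta/\lambda$.
\end{lemma}

\begin{proof}
The inclusion follows from \eqref{hankel}. A sphere meets $q$ in area $O(1)$. So for \eqref{cube} it suffices to bound the length of $\{\rho\in I:|m(\rho)-\lambda|\le\eta\}$, where $I\subset[0,CT]$ is an interval of bounded length at distance at least $\Delta$ from $\rho_\lambda$.

By Bessel's equation, $m'$ has no common zero with $m$ or with $m''$. With \eqref{hankel} this gives $|m'|+|m''|\gtrsim(1+\rho)^{-s}\gtrsim\lambda$ on $I$, while $|m''|+|m'''|\lesssim(1+\rho)^{-s}$. Thus $I$ splits into $O(1)$ intervals, on each of which $|m'|\gtrsim\lambda$ or $|m''|\gtrsim\lambda$. This gives the first bound, and shows that the set has $O(1)$ components.

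For the second bound we may assume $\eta/\lambda\le c\Delta/T$, as it otherwise follows from the first. We may also assume that $T$ is large, since $C_1\le\Delta\lesssim T$. By \eqref{hankel},
\[
m^2+(m'/2\pi)^2=\lambda^2(\rho_\lambda/\rho)^{2s}(1+O(1/\rho)).
\]
Take a large constant $\rho_0$, and then $C_1$ large. If $\rho\ge\rho_\lambda+\Delta$, this identity gives $m<\lambda-\eta$. If $\rho_0\le\rho\le\rho_\lambda-\Delta$ and $|m-\lambda|\le\eta$, it gives $|m'|\gtrsim\lambda\sqrt{\Delta/T}$. If $\rho\le\rho_0$ and $|m-\lambda|\le\eta$, then $m$ is small, so $|m'|\gtrsim1$. This proves \eqref{cube}, and summing over cubes gives \eqref{level}.

Finally, for small $\lambda$ the function $m$ crosses $[\lambda/2,3\lambda/2]$ at least $cT$ times in $[\rho_\lambda/4,\rho_\lambda/2]$, where $|m'|\lesssim\lambda$.
\end{proof}

\begin{lemma}\label{l:crit}
(i) Let $\mathcal E(\lambda)=\eps+\kappa^2\ell^{-d-s}$. Suppose that a probability measure $\mu$ satisfies
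\begin{equation}\label{crit}
\nu^+(\lambda+C\kappa\eps)-C\mathcal E(\lambda)\le\mu^+(\lambda)\le\nu^+(\lambda-C\kappa\eps)+C\mathcal E(\lambda)\qquad(C\kappa^2\eps\le\lambda\le2),
\end{equation}
and that the same holds for the reflected measures. Then $L(\mu,\nu)\lesssim\kappa^2\eps$.

(ii) If the ordered eigenvalues of $Y'$ are those of $Y$ multiplied by factors in $[1-\delta,1+\delta]$, with $\delta\lesssim\sqrt{(\log a)/a}$, then $L(Y',\nu)\lesssim L(Y,\nu)+\kappa\eps$.
\end{lemma}

\begin{proof}
(i) For $\lambda\ge\lambda_c$ we have $\mathcal E(\lambda)\lesssim\kappa^2\eps$. Levels above $2$ follow by monotonicity, since $|m|\le1$. Let $C''\kappa^2\eps\le\lambda\le\lambda_c$. By the last assertion of Lemma \ref{l:level}, a further shift of the argument by $C'\kappa^2\eps$ changes $\nu^+$ by at least $cC'\kappa^2\ell^{-d-s}$. This absorbs $C\mathcal E(\lambda)$ if we take $C'$ large and then $C''$ large. Now use \eqref{tails}.

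(ii) The maps $x\mapsto x\pm\delta|x|$ are increasing and $2$-Lipschitz, so it suffices to bound the distance from $\nu$ to its two images. The maps move points of $[-2\lambda_c,2\lambda_c]$ by $O(\delta\lambda_c)$. By \eqref{level}, they carry $\nu$-mass $O(\lambda_c(\delta+\sqrt\delta/T_c))$ across any level of modulus at least $\lambda_c$. We have $\eps/\lambda_c=R^{-s^2/(d+s)}$. Both quantities are therefore $O(\kappa\eps)$, because $\frac{s^2}{d+s}\le\frac d2$, with equality only for $d=1$, and $\frac{s^2}{d+s}<\frac d4+\frac d{d+s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:explicit}]
We verify \eqref{crit} for the expected spectral distribution $\mu$ of $A/a$. Fix $\lambda$ in its range, so that $\ell$ exceeds a large constant, and take $J=\lceil N\ell^{-1/2}\rceil$. Then $rJ\ge T\sqrt\ell$, so $\Lambda_J$ contains every $k$ with $|m_k|\ge\lambda/4$. Also $|c_J|\lesssim\kappa\eps$. Apply Lemma \ref{l:count} to \eqref{split} at the level $\lambda'=\lambda+c_J$, with $\eta=\eps$. Since $m$ is Lipschitz, counts of the points $rk$ can be replaced by volumes at the cost of shifting the level by $O(r)=O(\eps)$. It remains to prove $\E\mathcal R/n\lesssim\mathcal E(\lambda)$.

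Let $\Sigma=n^{-1}\sum_kw_k$, and let $\Phi_k$ be the columns of $\Phi$. For $k\in\Lambda_J$ we have $\int h(x-y)\e(k\cdot y)\,dy=0$. So the cross terms vanish when we expand the squares, and
\[
\E\|H\Phi_k\|^2\le\tau_J,\qquad \E|\Phi_k^*H\Phi_l|^2\le2\tau_J/n .
\]
Sorting closed walks of length four by their repeated vertices gives
\[
\frac1n\E\tr H^4\le\frac1n\sum_{k\notin\Lambda_J}m_k^4+2\tau_J^2+n^{-3}\|h\|_{L^4}^4 .
\]
By Lemma \ref{l:fourier}, $\tau_J/\lambda^2\lesssim\ell^{-d-1/2}$ and $n^{-3}\|h\|_{L^4}^4/\lambda^4\lesssim\ell^{-4s+1/2}$. By \eqref{hankel}, $m_k^2/\lambda^2\lesssim\ell^{-s}$ outside $\Lambda_J$. Hence
\[
\E\mathcal R/n\lesssim\Sigma^2+\Sigma\,\ell^{-d-1/2}+\ell^{-d-s}\lesssim\Sigma^2+\ell^{-d-s}.
\]

If $|m_k-\lambda'|\ge\lambda'/4$, then $w_k\lesssim|m_k|/\lambda$, and we use Lemma \ref{l:fourier}. We group the other $k$ according to the dyadic size of $|m_k-\lambda'|+\eps$, and use \eqref{level}. The result is
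\[
\Sigma\lesssim\kappa\ell^{-(d+s)/2}+\ell^{-d}\log\ell+\ell^{-d+s/2}/T .
\]
The first term dominates the second. The square of the third is $\ell^{-d-s}\ell^3/R^2$, which is at most $\ell^{-d-s}$ if $\ell\le R^{2/3}$. For larger $\ell$ and $d\ge2$ it decreases in $\ell$, so it is at most $R^{-2(d+s)/3}\le\eps$. For $d=1$ it equals $\ell/R^2\lesssim\eps$. This proves \eqref{crit}, and so $L(\mu,\nu)\lesssim\kappa^2\eps$.

Moving one node changes $A$ by rank at most two. The bounded differences inequality \cite{blm} and a union bound over the $n$-quantiles of $\mu$ give $\E L(A/a,\mu)\lesssim\sqrt{(\log n)/n}$. This is $O(\kappa\eps)$, as $n\gtrsim a^{d+1}$. Lemmas \ref{l:norm} and \ref{l:crit}(ii) finish the proof.
\end{proof}

\section{Proof of the Upper Bound in Theorem \ref{t:sharp}}

Let $\nu'$ be the law of $D(R\theta)$, with $D$ as in \eqref{dirichlet}. Since $D$ is $O(1)$-Lipschitz, $L(A'/a,\nu')\lesssim\eps$. For $d\le3$ we have $R^{-2d/(d+1)}\lesssim a^{-1/2}$. So by Theorem \ref{t:explicit} and Lemmas \ref{l:norm} and \ref{l:crit}(ii), it suffices to prove
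\begin{equation}\label{goal}
L(\nu',\nu)\lesssim\eps .
\end{equation}
Put $E=D-m$. For $d=1$,
\begin{equation}\label{oned}
D(R\theta)=\frac{\sin(\pi\theta(2\lfloor R\rfloor+1))}{2R\sin\pi\theta},\qquad m(R\theta)=\frac{\sin2\pi R\theta}{2\pi R\theta}.
\end{equation}
Hence $|E|\lesssim1/R$ on $RQ$, and \eqref{goal} follows.

Let $d\ge2$. The function $E$ is the Fourier transform of $1_B\sigma$, where $\sigma=a^{-1}\sum_{x\in\Z^d}\delta_{x/R}-v^{-1}dy$. Fix a smooth radial probability density $\chi$ supported in $B$. For $K_0\ge1$ put $\omega=1/(RK_0)$ and $\chi_\omega=\omega^{-d}\chi(\cdot/\omega)$. By Poisson summation, for $t\in[\frac12,2]$ the Fourier transform of $(1_{tB}*\chi_\omega)\sigma$ is
\begin{equation}\label{poisson}
E_t(\xi)=t^d\sum_{k\ne0}m(t(\xi+Rk))\,\hat\chi(\omega(\xi+Rk)).
\end{equation}
Write $E=E_1+E'$. Then
\begin{equation}\label{global}
\sup_{RQ}|E_1|\lesssim\eps K_0^{(d-1)/2},\qquad\int_{RQ}|E'|^2\lesssim\omega+R^{-2d/(d+1)}.
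\end{equation}
The first bound follows from \eqref{hankel}. For the second, $1_B-1_B*\chi_\omega$ is bounded and supported in the shell $||y|-1|\le\omega$. Apply Parseval's identity to the discrete and continuous parts of $\sigma$ separately, and count the lattice points of the shell by \eqref{landau}.

We also need to know that $E$ is of size $\eps$ in local mean square. Tile $\R^d$ by unit cubes $q$, and put $E^*_q=\sup_q|E|$.

\begin{lemma}\label{l:local}
Let $d\in\{2,3\}$, $C\le\ell\le\ell_c$, $T=R/\ell$ and $T'=R\ell^{-5/4}$. For every ball of radius $T'$ whose center satisfies $|\xi_0|\lesssim T$, the sum of $(E^*_q)^2$ over the cubes meeting the ball is $O(T'^d\eps^2)$.
\end{lemma}

\begin{proof}
Choose $K_0=(R/T')^{(d-1)/2}=\ell^{5(d-1)/8}$. As $\ell_c=R^{3/7}$ for $d=2$ and $\ell_c=R^{2/5}$ for $d=3$,
\begin{equation}\label{K0}
K_0\le R^{(d-1)/(d+1)}\le T'.
\end{equation}
Fix a Schwartz function $\psi\ge0$ such that $\hat\psi$ has compact support and $|\hat\psi|\ge1$ on $3B$. Put $W(\xi)=|\hat\psi((\xi-\xi_0)/T')|^2$. On the support of $W$ we have $|\xi|\lesssim T$, and hence $|\xi|\le R/4$. Below, $j$ is an arbitrarily large fixed exponent.

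\emph{Step 1: $\int|E_t|^2W\lesssim T'^d\eps^2$.} Insert \eqref{hankel} into \eqref{poisson}. Consider one sign and one dyadic block $K\le|k|<2K$, and expand the square. In the variable $y=(\xi-\xi_0)/T'$, the term of a pair $k,k'$ has an amplitude that is $O(\eps^2K^{-d-1}(1+K/K_0)^{-j})$, as are its derivatives. Its phase is $\pm t(|\xi+Rk|-|\xi+Rk'|)$.

Let $\vartheta=\bigl|k/|k|-k'/|k'|\bigr|$. The $y$-gradient of the phase has length $tT'\vartheta+O(T'/(\ell K))$, and its higher derivatives are $O(T'/(\ell K))$. Integration by parts therefore gains a factor $(1+\vartheta/\vartheta_0)^{-j}$, where $\vartheta_0=1/T'+1/(\ell K)$.

We claim that the number of pairs in the block with $\vartheta\le x$ is
\[
O\bigl(K^d(K^2x+\log2K)(1+Kx)^{d-2}\bigr).
\]
By symmetry assume $|k_1|\gtrsim K$. Fix $k_1,k_1'$ and let $g=\gcd(k_1,k_1')$. We have $|k_1k_i'-k_ik_1'|\lesssim K^2x$ for all $i$. For $i=2$, the integer $k_1k_2'-k_2k_1'$ takes $O(1+K^2x/g)$ values, each for $O(g)$ pairs $(k_2,k_2')$. For $i=3$ there are $O(K(1+Kx))$ pairs $(k_3,k_3')$. The claim follows from $\sum_{k_1,k_1'}g\lesssim K^2\log2K$.

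By \eqref{K0}, $K\vartheta_0\le K/K_0+1/\ell$. Summing over dyadic $x\ge\vartheta_0$, we find that the block has norm in $L^2(W)$ at most
\[
CT'^{d/2}\eps\,(1+K/K_0)^{-2}\Bigl(\frac K{K_0}+\frac1\ell+\frac{\log2K}K\Bigr)^{1/2}.
\]
The sum over dyadic $K$ is $O(T'^{d/2}\eps)$, since $\log K_0\lesssim\sqrt\ell$.

\emph{Step 2: the same bound for $E'$.} Let $\gamma=(1_{(1+2\omega)B}-1_{(1-2\omega)B})*\chi_\omega$ and $\tilde\psi=T'^d\psi(T'\cdot)$. We have $|1_B-1_B*\chi_\omega|\le\gamma$ and $|\sigma|=\sigma+2v^{-1}dy$. By Plancherel's theorem and the positivity of $\tilde\psi$,
\[
\int|E'|^2W\le\|(\gamma|\sigma|)*\tilde\psi\|_{L^2}^2\lesssim\|(\gamma\sigma)*\tilde\psi\|_{L^2}^2+\|\gamma*\tilde\psi\|_{L^2}^2 .
\]
Step 1, with $\xi_0=0$ and $t=1\pm2\omega$, bounds the first term. The function $\gamma*\tilde\psi$ has integral $O(\omega)$ and supremum $O(\omega T')$. So the second term is $O(\omega^2T')=O(T'^d\eps^2)$.

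\emph{Step 3.} Since $1_B\sigma$ is supported in $B$, the function $E$ is reproduced by convolution with a fixed Schwartz function. Thus $(E^*_q)^2\lesssim\int|E(\xi)|^2(1+\operatorname{dist}(\xi,q))^{-j}d\xi$. Sum over $q$ and use Steps 1 and 2. The region $|\xi-\xi_0|>3T'$ is negligible, because $|E|\lesssim1$ and $T'\ge R^{1/3}$.
\end{proof}

\begin{proof}[Proof of \eqref{goal} for $d=2,3$]
Let $C\eps\le\lambda\le2$ and $\bar\lambda=\min(\lambda,\lambda_c)$. In this proof $T,\ell,T',K_0$ are the parameters attached to $\bar\lambda$, and $u=\eps/\bar\lambda=\ell^{-s}$. Define
\[
\Omega=\{\xi\in RQ:|E(\xi)|\ge\max(\eps,|m(\xi)-\lambda|)\}.
\]
Outside $\Omega$, $m>\lambda+\eps$ implies $D>\lambda$, and $D>\lambda$ implies $m>\lambda-\eps$. Also $R^{-d}T^du\le\mathcal E(\lambda)$. By Lemma \ref{l:crit}(i) it is enough to show $|\Omega|\lesssim T^du$.

Consider first the part of $\Omega$ where $|m-\lambda|>\lambda/2$. By \eqref{global}, $|E_1|\lesssim\eps\ell^{5(d-1)^2/16}$. Since $5(d-1)^2/16<s$ and $\ell$ is large, $|E_1|\le\bar\lambda/4$. So $|E'|\ge\bar\lambda/4$ on this part. By \eqref{global} and \eqref{K0}, its measure is at most a constant times $\omega/\bar\lambda^2=T^d/(\ell K_0)\le T^du$.

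The rest of $\Omega$ lies in cubes $q\subset\{|\xi|\le CT\}$ with $E^*_q\ge\eps$. Let $\Delta_q$ be the distance from $q$ to the sphere $|\xi|=\rho_\lambda$. There are $O(T^{d-1})$ such cubes with $\Delta_q$ in any unit interval. Covering by balls of radius $T'$ and using Lemma \ref{l:local} gives
\[
\sum_{\Delta_q\le y}(E^*_q)^2\lesssim T^{d-1}y\,\eps^2\qquad(T'\le y\lesssim T).
\]
Apply \eqref{cube} with $\eta=\min(E^*_q,\lambda/2)$. The contribution of $q$ is $O((E^*_q/\bar\lambda)^{1/2})$. If $\Delta_q\ge C_1$, it is also $O((E^*_q/\bar\lambda)\min(1/u,T/\Delta_q)^{1/2})$, where we used $E_q^*\ge\eps$. We sum over three ranges.
\begin{itemize}
\item For $\Delta_q<C_1$, H\"older's inequality gives $O(T^{d-3/4}u^{1/2})$. This is $O(T^du)$, because $T\ge\ell^{d/s}$ and $3d/2\ge s^2$ for $d=2,3$.
\item For $C_1\le\Delta_q\le T'$, we have $\sum_q\min(1/u,T/\Delta_q)\lesssim T^d\log\ell$. Cauchy--Schwarz gives $O(T^du\,\ell^{-1/8}\sqrt{\log\ell})=O(T^du)$.
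\item For $y<\Delta_q\le2y$ with $T'\le y\lesssim T$, Cauchy--Schwarz gives $O(T^du\sqrt{y/T})$. The sum over dyadic $y$ is $O(T^du)$.\qedhere
\end{itemize}
\end{proof}

\section{Proof of the Lower Bound in Theorem \ref{t:sharp}}

Let $d\ge1$. All limits are along an arbitrary sequence with $a\to\infty$ and $r\le1/a$. It suffices to show $\liminf\E L(\FX,\FD)/\eps\ge c$, with $c$ independent of the sequence. We rescale, putting $Y=(A+I)/(a\eps)$ and $Y'=(A'+I)/(a\eps)$, and separate the two spectra with one test function. For $t\ge1$ and $\Theta>0$ let
\[
f(x)=\tfrac12\log(1+x^2/t^2),\qquad f_\Theta=\min(f,\Theta),\qquad \mathcal I(t)=\int_{\R^d}\E f(\beta(\theta)\cos U)\,d\theta<\infty .
\]
Here $\beta(\theta)=c_d|\theta|^{-s}$ and $U$ is uniform in $[0,2\pi]$. By \eqref{hankel}, locally uniformly in $\theta\ne0$,
\[
m(R\theta)/\eps=\beta(\theta)\cos(2\pi R|\theta|-\varphi)+o(1).
\]

We use two elementary facts. First, suppose that a phase $\phi$ is smooth with nonzero gradient outside a closed null set. Then $\int g\,\e(R\phi)\to0$ for every integrable $g$, by the Riemann--Lebesgue lemma. Second, Riemann sums of mesh $1/N$ of the oscillating functions below differ from their integrals by $o(1)$, because $R/N=r\to0$.

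\begin{lemma}\label{l:grid}
$\displaystyle\lim_{\Theta\to\infty}\lim\frac1n\tr f_\Theta(Y')\ge\mathcal I(t)-Ct^{-d/s-2}$.
\end{lemma}

\begin{proof}
For $d=1$, \eqref{oned} shows that the spectral distribution of $Y'$ tends to the law of $\cos U/(2\sin\pi\theta)$, with $\theta$ uniform in $Q$ and independent of $U$. Here $\beta(\theta)=1/(2\pi|\theta|)$. With $y=\cos U/(2t)$, the claim follows from
\[
\int_Q\tfrac12\log\Bigl(1+\frac{y^2}{\sin^2\pi\theta}\Bigr)d\theta=\operatorname{arsinh}|y|,\qquad\int_\R\tfrac12\log\Bigl(1+\frac{y^2}{\pi^2\theta^2}\Bigr)d\theta=|y| .
\]

Let $d\ge2$. Since $r/\eps\to0$, we may replace the spectral distribution of $Y'$ by the law of $D(R\theta)/\eps$. A nontrivial finite combination of the functions $|\theta+k|$ is real-analytic and nonconstant on the connected set $\R^d\setminus\Z^d$. By Weyl's criterion, the phases $2\pi R|\theta+k|-\varphi$ modulo $2\pi$ converge jointly in law to uniform variables $U_k$, independent of each other and of $\theta$. Write $D=m+E_1+E'$ with $K_0$ fixed. By \eqref{global}, $E'(R\theta)/\eps$ has mean square $O(1/K_0)+o(1)$. Using \eqref{poisson} and then letting $K_0\to\infty$, we see that $D(R\theta)/\eps$ converges in law to $Z_0+Z_1$, where
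\[
Z_0=\beta(\theta)\cos U_0,\qquad Z_1=\sum_{k\ne0}\beta(\theta+k)\cos U_k .
\]
Given $\theta$, the variable $Z_1$ is symmetric, is independent of $Z_0$, and has uniformly bounded fourth moment. We have $|f^{(4)}|\lesssim t^{-4}$ and $|f''(x)-t^{-2}|\lesssim t^{-2}\min(1,x^2/t^2)$. Also $\E\min(1,Z_0^2/t^2)\lesssim t^{-d/s}$, and $d/s<2$. Taylor's formula gives
\[
\E f(Z_0+Z_1)\ge\E f(Z_0)+\frac{\E Z_1^2}{2t^2}-Ct^{-d/s-2}.
\]
Since $f(x)\le x^2/(2t^2)$, the first two terms add up to at least $\mathcal I(t)$. Conclude by monotone convergence in $\Theta$.
\end{proof}

\begin{lemma}\label{l:random}
For every $\Theta$, $\displaystyle\limsup\frac1n\E\tr f_\Theta(Y)\le\mathcal I(t)-ct^{-2d/s}$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Fix $K>1$. Redefine $\Phi$ with the frequency set $\Lambda=\{k:N/K\le|k|\le KN\}$. Put $b_k=m_k/\eps$, $b=\operatorname{diag}(b_k)_{k\in\Lambda}$ and $X=\Phi b\Phi^*$. As in \eqref{split}, $Y-X$ is the sum of three matrices. The low frequencies give one of rank $O(nK^{-d}+1)$. The high frequencies give one with $\E\|\cdot\|_2^2\lesssim n/K$. The third is $c'I$, where
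\[
c'=\frac1{a\eps}-\frac1n\sum_{|k|\le KN}b_k .
\]
For $d\ge2$, both $1/(a\eps)$ and $n^{-1}\sum_\Lambda b_k$ tend to zero, so $\limsup|c'|\lesssim K^{-(d-1)/2}$. For $d=1$, $c'=\frac12-r-\sum_{1\le k\le KN}\frac{\sin2\pi rk}{\pi k}=O(1/(KR))$. Hence $\limsup\E L(Y,X)\to0$ as $K\to\infty$, and it suffices to bound $n^{-1}\E\tr f(X)$. In Steps 2 and 3, constants may depend on $K$ and $t$.

\emph{Step 2: replacing the nodes one at a time.} Let $z=it$. For a positive semidefinite matrix $\mu$ put $\mathcal F(\mu)=\log|\det(I-b\mu/z)|$. Then $\mathcal F(\Phi^*\Phi)=\tr f(X)$ and $\mathcal F(I)=\sum_\Lambda f(b_k)$. We have $\Phi^*\Phi=\sum_j\phi_j\phi_j^*$, where $\phi_j=n^{-1/2}(\e(-k\cdot x_j))_{k\in\Lambda}$ and $\E\phi_j\phi_j^*=I/n$. Therefore
\begin{equation}\label{tele}
\mathcal F(\Phi^*\Phi)-\mathcal F(I)=\sum_{j=1}^n\bigl[\mathcal F(\mu_j+\phi_j\phi_j^*)-\mathcal F(\mu_j+I/n)\bigr],\qquad\mu_j=\sum_{l<j}\phi_l\phi_l^*+\frac{n-j}nI .
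\end{equation}
Fix $j$ and drop it from the notation. The $j$th term equals $\log|1-\phi^*G\phi|-\log|\det(I-G/n)|$, where
\[
G=(z-b\mu)^{-1}b=z^{-1}\bigl(b+b\mu^{1/2}(z-S)^{-1}\mu^{1/2}b\bigr),\qquad S=\mu^{1/2}b\mu^{1/2}.
\]
The Hermitian part of $G$ is $-P$, with $P=b\mu^{1/2}(t^2+S^2)^{-1}\mu^{1/2}b\ge0$. So each eigenvalue $\zeta$ of $G/n$ has $\operatorname{Re}\zeta\le0$, and $\log|1-\zeta|\ge-\operatorname{Re}\zeta-|\zeta|^2/2$. By Schur's inequality,
\[
\log|\det(I-G/n)|\ge\frac{\tr P}n-\frac{\|G\|_2^2}{2n^2}.
\]
Moreover $\E\|G\|_2^2=O(n)$, because $b$ has bounded entries and $\E\|\mu\|_2^2\le|\Lambda|+|\Lambda|^2/n$. Write $\phi^*G\phi=-\mathsf x+i\mathsf y$. Then $\mathsf x\ge0$ and $\E\mathsf x=\E\tr P/n$. By Jensen's inequality, the expectation of the $j$th term is at most
\begin{equation}\label{step}
\log(1+\E\mathsf x)-\E\mathsf x+\tfrac12\E\mathsf y^2+O(1/n).
\end{equation}
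For $j\le n/2$ we have $\mu\ge I/2$, so $P=b(t^2\mu^{-1}+b\mu b)^{-1}b\ge b(2t^2+b\mu b)^{-1}b$. The inverse is operator convex and $\E\mu\le I$. Hence
\begin{equation}\label{gain}
\E\mathsf x\ge\frac1n\sum_{k\in\Lambda}\frac{b_k^2}{2t^2+b_k^2}\qquad(j\le n/2).
\end{equation}

\emph{Step 3: $\E\mathsf y^2\to0$ uniformly in $j$.} For $p\ge1$ define the real variable $Z_p=\phi^*b(\mu b)^{p-1}\phi$. We claim that $\E Z_p^2\le C^p\mathsf B_{2p}$, where $\mathsf B$ denotes the Bell numbers, and that $\E Z_p^2\to0$ uniformly in $j$ when $p$ is odd.

Write $Z_p^2$ as a product of two traces. Each trace is a cycle with $p$ edges, which carry frequencies $k_e\in\Lambda$ and weights $b_{k_e}$. One vertex of each cycle carries $\phi\phi^*$, and the others carry $\mu$. Expand each $\mu$ into the matrices $\phi_l\phi_l^*$ and $n-j$ copies of $I/n$. Identify the vertices that carry the same random point. In particular, the two vertices carrying $\phi\phi^*$ are identified. This gives a partition of the vertices, and a connected directed multigraph with $2p$ edges and, say, $V$ vertices.

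At most $n^{V-1}$ terms give the same partition, and each has the factor $n^{-2p}$. Taking expectations forces the sums of the incoming and outgoing frequencies to agree at every vertex. Such flows are parametrized by their values on the $g=2p-V+1$ edges outside a spanning tree. So the partition contributes a number in $[0,1]$ times
\[
n^{-g}\sum_{\text{flows}}\ \prod_eb_{k_e}1_\Lambda(k_e).
\]
This is at most $C^p$ in modulus, which proves the first claim.

With $\theta_e=k_e/N$, the last expression is a Riemann sum. Up to $o(1)$, it is a finite combination of oscillatory integrals over the space of real flows, with phases $\sum_e\pm|\theta_e|$. Adding the same vector $y\in\R^d$ to the $p$ edges of the first cycle preserves the flow condition. Let $p$ be odd, so that the signs on this cycle have a nonzero sum. If $d=1$, the $y$-derivative of the phase is an odd integer wherever no $\theta_e$ vanishes. If $d\ge2$, the phase is real-analytic on the connected set where no $\theta_e$ vanishes, and it is unbounded as $y\to\infty$. In both cases its gradient is nonzero outside a closed null set. So the integrals tend to zero, which proves the second claim.

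Let $\mathbf h=\mu^{1/2}b\phi$, so that $\mathbf h^*S^p\mathbf h=Z_{p+2}$. The formula for $G$ gives
\[
t\,\mathsf y=-Z_1+\mathbf h^*S(t^2+S^2)^{-1}\mathbf h=-Z_1+\int_0^\infty e^{-tu}\,\mathbf h^*\sin(uS)\mathbf h\,du .
\]
The power series of $\mathbf h^*\sin(uS)\mathbf h$ involves only $Z_p$ with $p$ odd. It converges in $L^2$, uniformly in $n$ and $j$, since $\mathsf B_p^{1/p}=o(p)$. Hence it tends to zero in $L^2$ for each $u$, uniformly in $j$. It is bounded in modulus by $Z_2$, so dominated convergence gives $\E\mathsf y^2\to0$.

\emph{Step 4: conclusion.} By equidistribution of the phase, $\lim n^{-1}\mathcal F(I)\le\mathcal I(t)$, and the right side of \eqref{gain} tends to
\[
\gamma_K=\int_{1/K\le|\theta|\le K}\E\frac{\beta(\theta)^2\cos^2U}{2t^2+\beta(\theta)^2\cos^2U}\,d\theta .
\]
The function $\log(1+x)-x$ is nonpositive and decreasing for $x\ge0$. So \eqref{tele}, \eqref{step} and \eqref{gain} give
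\[
\limsup\frac1n\E\tr f(X)\le\mathcal I(t)+\tfrac12\bigl(\log(1+\gamma_K)-\gamma_K\bigr).
\]
By scaling, $\gamma_K$ tends to a positive constant times $t^{-d/s}$ as $K\to\infty$. This proves the lemma.
\end{proof}

Since $2d/s<d/s+2$, we can fix $t$ and then $\Theta$, depending only on $d$, such that
\[
\liminf\frac1n\bigl(\tr f_\Theta(Y')-\E\tr f_\Theta(Y)\bigr)\ge c>0 .
\]
The function $f_\Theta$ is Lipschitz and constant outside a compact set. By Lemma \ref{l:norm}, replacing $A/a$ and $A'/a$ by the corresponding matrices $I-\hat{\mathcal L}$ in the definitions of $Y$ and $Y'$ changes this difference by $o(1)$. Finally, $f_\Theta$ is a difference of two bounded monotone Lipschitz functions. So after the replacement the difference is at most $C\,\E L(\FX,\FD)/\eps$. This proves the lower bound.\hfill$\square$

\section{Proof of Theorem \ref{t:high}}

Let $R_1^2=j$ and $R_2^2=j+\frac12$, and let $\nu_1,\nu_2$ be the corresponding laws. Squared lengths of integer vectors are integers, so the two radii define the same DGG. We take $R$, $\eps$ and $\lambda_c$ to be those of $R_1$.

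Put $V(\lambda)=|\{\xi\in\R^d:m(\xi)>\lambda\}|$. For $\lambda\asymp\lambda_c$, \eqref{hankel} and Lemma \ref{l:level} give $\nu_i^+(\lambda)=R_i^{-d}V(\lambda)\asymp\lambda_c$. Suppose that $L(\nu_1,\nu_2)<\eta\le\lambda_c$. By the pigeonhole principle, there is $\lambda\in[\lambda_c,2\lambda_c]$ with $V(\lambda)-V(\lambda+\eta)\le2V(\lambda_c)\eta/\lambda_c$. From $\nu_1^+(\lambda+\eta)\le\nu_2^+(\lambda)+\eta$ we get
\[
R^{-2}\lambda_c\lesssim(R_1^{-d}-R_2^{-d})V(\lambda)\le\eta+2R_1^{-d}V(\lambda_c)\eta/\lambda_c\lesssim\eta .
\]
Thus $L(\nu_1,\nu_2)\gtrsim R^{-2}\lambda_c$. By Theorem \ref{t:explicit} and the triangle inequality, the sum of $\E L(\FX,\FD)$ over the two radii is at least $cR^{-2}\lambda_c-C\eps$. Now $R^{-2}\lambda_c\asymp a^{-\frac{d+1}{3d+1}-\frac2d}$, and $\eps=o(R^{-2}\lambda_c)$ when $d^2-10d-3>0$, that is, for $d\ge11$.\hfill$\square$

\end{document}
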